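\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem*{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Qhat}{\widehat{Q}}
\newcommand{\Phat}{\widehat{P}}
\newcommand{\Jhat}{\widehat{J}}
\newcommand{\dis}{\operatorname{Dis}}
\newcommand{\dishat}{\widehat{\operatorname{Dis}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\rank}{\operatorname{rank}}

\title{A Short Proof of the Evaluation Bound for Offline Reinforcement
Learning with Low-Rank Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit offline policy evaluation in Markov decision processes whose $Q$
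functions are low-rank matrices. Xi, Yu and Chen bounded the error of a max
norm estimator by a distribution shift term plus a statistical term. Their
finite-sample proof uses a generalization bound that rests on Grothendieck's
inequality, a rank inequality that rests on John's theorem, and a Bernstein
estimate. We give a short proof that uses none of these. Comparison with a
constant matrix shows that every solution of their program is constant on the
observed entries, and one application of Hoeffding's inequality then controls
the whole statistical error. The proof covers every choice of minimizer. It
also removes the rank and a multiplicative logarithm from the statistical term,
and it needs no restriction on the sample size.
\end{abstract}

\section{Introduction}

In offline reinforcement learning, the value of a target policy has to be
estimated from trajectories of a different, behavior policy. Tabular guarantees
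usually require the behavior policy to reach each state-action pair that the
target policy reaches. Xi, Yu and Chen~\cite{xi} proved a guarantee without this
requirement when the $Q$ functions have low rank. Their algorithm follows each
Bellman backup with a max norm minimization, and their main theorem
\cite[Theorem~2]{xi} bounds its finite-sample error through the operator norm
distance between the two occupancy measures. Jedra et al.~\cite{jedra} later
observed that this bound contains a non-vanishing bias, and developed different
estimators for low-rank bandits. We know of no proof of the theorem other than
the original one.

After a telescoping identity and H\"older's inequality, that proof has three
ingredients. The first is the inequality
$\norm{M}_{\max}\le\sqrt{\rank M}\,\norm{M}_\infty$, a consequence of John's
ellipsoid theorem~\cite{lmss}, which places the estimate in a max norm ball. The
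second is the generalization bound of Srebro and Shraibman~\cite{ss} for this
ball, which comes from Grothendieck's inequality and Rademacher complexity. The
third is a variance calculation and Bernstein's inequality for the transition
noise.

In this paper we keep the two opening steps and dispense with all three
ingredients. The finite-sample program depends on the data only through one
weighted average of the entries, so replacing a feasible matrix by its average
preserves feasibility. A minimizer must therefore attain equality in the
Cauchy--Schwarz inequality: in its optimal factorization, a state and an action
that were observed together receive the \emph{same} vector. The indicator that
two vectors coincide is an average of products of signs. All the remaining work
is one union bound over sign vectors.

Several of the devices we use are known. Passing from the finite class of
rank-one sign matrices to its convex hull is the approach of~\cite{ss}; here an
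exact identity takes the place of Grothendieck's inequality. That identity is
the classical public-coin test for equality. The matrices it produces are the
blocky matrices, which Livshits~\cite{livshits} identified as the Boolean
matrices of max norm at most one; see the survey~\cite{hh}. A union bound over
the vertices of a cube is the usual way to control the $\ell_1$ deviation of an
empirical distribution~\cite{weissman}. Our contribution is the description of
the minimizers in Lemma~\ref{lem:flat} and the proof that it makes possible.

\section{Problem Setup}

The model and the algorithm are those of~\cite{xi}.

\subsection{MDP with Low-Rank Structure}

The Markov decision process (MDP) has a set $\cS$ of $S$ states, a set $\cA$ of
$A$ actions, horizon $H$, and a fixed initial distribution. At step $t\in[H]$
the reward matrix is $r_t\in[0,1]^{S\times A}$ and the transition kernel is
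$P_t$. We write $(P_tV)(s,a)=\sum_{s'}P_t(s'|s,a)V(s')$ for $V\in\R^S$. Let
$p_t$ and $q_t$ be the laws of the state-action pair at step $t$ under the
behavior policy $\pi^\beta$ and the target policy $\pi^\theta$, respectively,
viewed as $S\times A$ matrices. With $\ip{\cdot,\cdot}$ the entrywise inner
product, the quantity to be estimated is
\[
  J=\sum_{t=1}^H\ip{q_t,r_t}.
\]

\begin{assum}
Let $d'=\lfloor d/2\rfloor$. At each step, $\rank r_t\le d'$, and the kernel
$P_t(s'|s,a)$ has one of the two forms
\[
  \sum_{i=1}^{d'}\phi_{t,i}(s',s)\,\psi_{t,i}(a),
  \qquad
  \sum_{i=1}^{d'}\phi_{t,i}(s)\,\psi_{t,i}(s',a).
\]
\end{assum}

Summing either form against $V(s')$ gives a sum of $d'$ matrices of rank at most
one. Hence $\rank(r_t+P_tV)\le d$ for every $V\in\R^S$.

\subsection{Offline Dataset}

In the \emph{infinite-sample} setting, $r_t(s,a)$ and $P_t(\cdot|s,a)$ are known
for all $(s,a)\in\supp p_t$. In the \emph{finite-sample} setting, we observe $K$
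independent trajectories $(s_t^k,a_t^k)_{t\in[H]}$ of $\pi^\beta$, with
noiseless rewards. We denote by $\rho_t$ the empirical distribution of the $K$
pairs at step $t$, and by $\Phat_t$ the empirical transition kernel, defined on
$\supp\rho_t$. Thus $\rho_t(s,a)\Phat_t(s'|s,a)$ is the fraction of trajectories
with $(s_t^k,a_t^k,s_{t+1}^k)=(s,a,s')$. Inner products with $\rho_t$ are taken
over its support.

\subsection{Notation and Operator Discrepancy}

The operator, nuclear, Frobenius and entrywise supremum norms are
$\norm{\cdot}_{\op}$, $\norm{\cdot}_*$, $\norm{\cdot}_F$ and
$\norm{\cdot}_\infty$. The max norm of $M\in\R^{S\times A}$ is
\[
  \norm{M}_{\max}=\min\Big\{\max_s\norm{u_s}_2\cdot\max_a\norm{v_a}_2:\
  M(s,a)=\ip{u_s,v_a}\text{ for all }s,a\Big\},
\]
where the vectors lie in a Euclidean space of any dimension. We use H\"older's
inequality $|\ip{N,M}|\le\norm{N}_{\op}\norm{M}_*$ and the bounds
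\begin{equation}\label{eq:norms}
  \norm{M}_*\le\sqrt{SA\rank M}\,\norm{M}_\infty,
  \qquad
  \norm{M}_*\le\sqrt{SA}\,\norm{M}_{\max}.
\end{equation}
These follow from $\norm{M}_*\le\sqrt{\rank M}\,\norm{M}_F$ and
$\norm{UW^\top}_*\le\norm{U}_F\norm{W}_F$, two instances of Cauchy--Schwarz. The
discrepancies introduced in~\cite{xi} are
\[
  \dis(p,q)=\min_{g:\ \supp g\subseteq\supp p}\norm{g-q}_{\op},
  \qquad
  \dishat(p,q)=\norm{p-q}_{\op},
\]
where $g$ ranges over probability distributions on $\cS\times\cA$.

\section{Algorithm}

Put $L_t=H-t+1$ and $V_{H+1}=0$. For $t=H,\dots,1$, the algorithm
of~\cite{xi} does the following.
\begin{enumerate}
\item \emph{Backup.} Let $Y_t=r_t+P_tV_{t+1}$. With finite samples, let also
$Z_t=r_t+\Phat_tV_{t+1}$ on $\supp\rho_t$.
\item \emph{Matrix estimation.} With infinite samples, let $\Qhat_t$ solve
\begin{equation}\label{eq:inf-program}
  \min\ \norm{M}_{\max}\quad\text{s.t.}\quad
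  M=Y_t\text{ on }\supp p_t,\qquad \norm{M}_\infty\le L_t.
\end{equation}
With finite samples, let $\Qhat_t$ solve
\begin{equation}\label{eq:fin-program}
  \min\ \norm{M}_{\max}\quad\text{s.t.}\quad
  |\ip{\rho_t,M-Z_t}|\le|\ip{\rho_t,Z_t-Y_t}|,\qquad \norm{M}_\infty\le L_t.
\end{equation}
\item \emph{Averaging.} Set $V_t(s)=\sum_a\pi_t^\theta(a|s)\Qhat_t(s,a)$.
\end{enumerate}
The output is $\Jhat=\ip{q_1,\Qhat_1}$. As in~\cite{xi}, the tolerance
in~\eqref{eq:fin-program} is treated as given, although it involves the
population matrix $Y_t$.

Since $\norm{V_{t+1}}_\infty\le L_{t+1}$, we always have
\begin{equation}\label{eq:Y}
  \norm{Y_t}_\infty\le L_t,\qquad \rank Y_t\le d.
\end{equation}
In particular, both feasible sets are compact and contain $Y_t$, so minimizers
exist. Ties may be broken in any way, even depending on the entire dataset.

\section{Analysis}

The theorems are numbered as in~\cite{xi}. Theorem~\ref{thm:fin} is the main
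result, and its proof does not use Theorem~\ref{thm:inf}.

\subsection{Infinite-sample setting}

We include the noiseless bound for completeness. The argument in
Appendix~\ref{app:inf} is that of~\cite{xi}, together with a direct proof of the
rank inequality quoted there.

\begin{thm}[Infinite samples]\label{thm:inf}
With the program~\eqref{eq:inf-program},
\[
  |\Jhat-J|\le 2H\sqrt{dSA}\sum_{t=1}^H\dis(p_t,q_t).
\]
\end{thm}

\subsection{Finite-sample setting}

The proof of the next theorem shows that $\Qhat_t$ equals a single number on the
sample, that it equals the same number on most of the mass of $p_t$, and that
this number is close to $\ip{p_t,Y_t}$. It is given in Appendix~\ref{app:fin}.

\begin{thm}[Finite samples]\label{thm:fin}
Let $K\ge1$ and $\delta\in(0,1)$, and set
\[
  \varepsilon=\sqrt{\frac{2\log(2^{S+A+2}H/\delta)}{K}}.
\]
With probability at least $1-\delta$, for every target policy and every choice
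of minimizers in~\eqref{eq:fin-program},
\begin{equation}\label{eq:main}
  |\Jhat-J|\le(1+\sqrt d)\,H\sqrt{SA}\sum_{t=1}^H\dishat(p_t,q_t)
  +5H^2\varepsilon.
\end{equation}
\end{thm}

The bound of \cite[Theorem~2]{xi}, stated there for $2<K<SA$, reads
\begin{equation}\label{eq:original}
  |\Jhat-J|\le 2H\sqrt{dSA}\sum_{t=1}^H\dishat(p_t,q_t)
  +CH^2\sqrt{\frac{d(S+A)\log(HS/\delta)}{K}}.
\end{equation}
It follows from~\eqref{eq:main} with $C=12$, even without the factor $d$ in the
last term. Indeed, $1+\sqrt d\le2\sqrt d$, and for $HS/\delta\ge2$ we
have\footnote{This leaves out only the case $H=S=1$, $\delta>1/2$, where some
restriction on $\delta$ is implicit in~\eqref{eq:original} because the logarithm
vanishes as $\delta\to1$. For instance, take $A=4$, $K=3$, $d=2$,
$r_1=(1,0,0,0)$ and both policies uniform. Then $J=1/4$, while the constant
minimizer of Section~\ref{sec:examples} returns a multiple of $1/3$. The
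bound~\eqref{eq:main} has no such exception.}
\[
  \log(2^{S+A+2}H/\delta)\le(S+A+3)\log(HS/\delta)
  \le\tfrac52(S+A)\log(HS/\delta).
\]

\subsection{Examples}\label{sec:examples}

\paragraph{Constant minimizers.}
A feasible matrix $M$ for~\eqref{eq:fin-program} can be replaced by the constant
matrix with value $c=\ip{\rho_t,M}$, whose max norm is
$|c|\le\norm{M}_\infty\le\norm{M}_{\max}$. So a constant minimizer always
exists. If one is chosen at every step, with value $c_t$, then $Z_t=Y_t$ on the
sample, and the constraint forces $c_t=\ip{\rho_t,r_t}+c_{t+1}$, where
$c_{H+1}=0$. The output is then the average return in the dataset, whatever the
target policy. This explains why the statistical term need not involve the rank.
It also shows that the bias noted in~\cite{jedra} can really occur.

\paragraph{Other minimizers.}
Let $S=A=2$, let $\rho_t$ be supported on the diagonal, and let $c$ be the value
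of a constant minimizer. Then
$c\left(\begin{smallmatrix}1&x\\x&1\end{smallmatrix}\right)$ is a minimizer for
each $x\in[-1,1]$, as it is $c$ times the Gram matrix of two unit vectors.
Theorem~\ref{thm:fin} applies to such solutions as well.

\section{Conclusion}

The finite-sample guarantee of~\cite{xi} follows, in a sharper form, from the
equality case of Cauchy--Schwarz and Hoeffding's inequality. Low rank enters
only through the nuclear norm of $Y_t$. Our argument relies on the fact
that~\eqref{eq:fin-program} fits a single average. For a different program that
fits the noisy entries individually, a uniform bound such as that of~\cite{ss}
remains the natural tool.

\appendix

\section{Proofs}

Both proofs begin with two steps taken from~\cite{xi}. By the definition of
$Y_t$, we have $\ip{q_t,Y_t}=\ip{q_t,r_t}+\ip{q_{t+1},\Qhat_{t+1}}$, where the
last term is zero for $t=H$. Summing over $t$ gives
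\begin{equation}\label{eq:telescope}
  \Jhat-J=\sum_{t=1}^H\ip{q_t,\Qhat_t-Y_t}.
\end{equation}
For any matrix $g$, H\"older's inequality with~\eqref{eq:norms}
and~\eqref{eq:Y} gives
\begin{equation}\label{eq:shift}
  |\ip{q_t,\Qhat_t-Y_t}|\le|\ip{g,\Qhat_t-Y_t}|
  +\sqrt{SA}\,\big(\norm{\Qhat_t}_{\max}+\sqrt d\,H\big)\norm{g-q_t}_{\op}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:inf}}\label{app:inf}

Let $g$ attain $\dis(p_t,q_t)$. Then $\ip{g,\Qhat_t-Y_t}=0$ by the constraint
in~\eqref{eq:inf-program}, and $\norm{\Qhat_t}_{\max}\le\norm{Y_t}_{\max}$
because $Y_t$ is feasible. By~\eqref{eq:telescope} and~\eqref{eq:shift}, it
suffices to show that $\norm{Y_t}_{\max}\le\sqrt d\,H$.

We use the determinant argument of Kiefer and Wolfowitz~\cite{kw}. Assume
$Y_t\ne0$, and write $Y_t(s,a)=\ip{u_s,v_a}$ with the $u_s$ spanning $\R^k$,
where $k=\rank Y_t\le d$. Choose a distribution $\lambda$ on $\cS$ that
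maximizes the determinant of $\Sigma=\sum_s\lambda_su_su_s^\top$; the maximum is
positive. After replacing $u_s,v_a$ by $\Sigma^{-1/2}u_s,\Sigma^{1/2}v_a$, we
have $\Sigma=I$, and $\lambda$ is still a maximizer. Thus
$\det((1-\eta)I+\eta u_su_s^\top)\le1$ for $\eta\in[0,1]$, and differentiating
at $\eta=0$ gives $\norm{u_s}_2^2\le k$. Also
$\norm{v_a}_2^2=\sum_s\lambda_sY_t(s,a)^2\le H^2$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:fin}}\label{app:fin}

We need one deterministic lemma and one probabilistic lemma.

\begin{lem}\label{lem:flat}
Let $M$ be any minimizer of~\eqref{eq:fin-program}, and let $c=\ip{\rho_t,M}$.
Then $\norm{M}_{\max}\le|c|\le H$, and there are unit vectors $u_s,v_a$ such
that
\[
  M(s,a)=c\,\ip{u_s,v_a}\ \text{ for all }(s,a),
  \qquad
  u_s=v_a\ \text{ for all }(s,a)\in\supp\rho_t.
\]
\end{lem}

\begin{proof}
The constant matrix with value $c$ has the same $\rho_t$-average as $M$, and
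$|c|\le\norm{M}_\infty\le L_t\le H$. It is therefore feasible, so
$\norm{M}_{\max}\le|c|$. If $c=0$, then $M=0$ and we take all the vectors equal.
Otherwise $M(s,a)=c\ip{u_s,v_a}$ for some vectors of length at most one. We pad
them to unit length, using one new coordinate for the $u_s$ and another for the
$v_a$. The numbers $\ip{u_s,v_a}$ are at most $1$ and have $\rho_t$-average $1$.
Hence they equal $1$ on $\supp\rho_t$, which means that $u_s=v_a$ there.
\end{proof}

\begin{lem}\label{lem:conc}
With probability at least $1-\delta$, the following hold for all $t\in[H]$, all
$\sigma\in\{\pm1\}^S$ and $\tau\in\{\pm1\}^A$, and all
$V\in[-L_{t+1},L_{t+1}]^S$:
\begin{align}
  |\ip{\rho_t-p_t,\sigma\tau^\top}|&\le\varepsilon,\label{eq:a}\\
  |\ip{\rho_t,r_t+P_tV}-\ip{p_t,r_t+P_tV}|&\le H\varepsilon,\label{eq:b}\\
  |\ip{\rho_t,r_t+\Phat_tV}-\ip{p_t,r_t+P_tV}|&\le H\varepsilon.\label{eq:c}
\end{align}
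\end{lem}

\begin{proof}
The left sides of~\eqref{eq:b} and~\eqref{eq:c} are convex in $V$, so it is
enough to consider the vertices of the cube. This leaves at most
$H(2^{S+A}+2\cdot2^S)\le2^{S+A+1}H$ inequalities. Each compares the average of
$K$ i.i.d.\ variables with its expectation. The variables are, respectively,
\[
  \sigma(s_t^k)\tau(a_t^k),\qquad
  (r_t+P_tV)(s_t^k,a_t^k),\qquad
  r_t(s_t^k,a_t^k)+V(s_{t+1}^k),
\]
and they are bounded in absolute value by $1$, $H$ and $H$. (For $t=H$ we have
$V=0$, so no next state is needed.) By Hoeffding's inequality~\cite{hoeffding},
an average of $K$ i.i.d.\ variables in $[-b,b]$ is farther than $b\varepsilon$
from its expectation with probability at most
$2e^{-K\varepsilon^2/2}=\delta/(2^{S+A+1}H)$. A union bound finishes the proof.
\end{proof}

Now fix a dataset for which the conclusion of Lemma~\ref{lem:conc} holds. This
condition involves neither the target policy nor the choice of minimizers. Fix
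$t$, and let $c,u_s,v_a$ be given by Lemma~\ref{lem:flat} for $M=\Qhat_t$. We
compare both $\ip{p_t,\Qhat_t}$ and $\ip{p_t,Y_t}$ with $c$.

Let $G(s,a)=1$ if $u_s=v_a$, and $G(s,a)=0$ otherwise, so that
$\ip{\rho_t,G}=1$. Assign an independent uniform sign to each distinct vector
among the $u_s$ and $v_a$, and let $\sigma(s)$ and $\tau(a)$ be the signs
assigned to $u_s$ and $v_a$. Then $\mathbb{E}[\sigma\tau^\top]=G$.
Since~\eqref{eq:a} holds for all signs, averaging it gives
$1-\ip{p_t,G}\le\varepsilon$. Moreover, $|\Qhat_t(s,a)-c|\le2H(1-G(s,a))$ for
every pair. Therefore
\begin{equation}\label{eq:first}
  |\ip{p_t,\Qhat_t}-c|\le2H\varepsilon.
\end{equation}

Next, put $y=\ip{\rho_t,Y_t}$ and $z=\ip{\rho_t,Z_t}$. By~\eqref{eq:b}
and~\eqref{eq:c} with $V=V_{t+1}$, both are within $H\varepsilon$ of
$\ip{p_t,Y_t}$. The constraint in~\eqref{eq:fin-program} gives
$|c-z|\le|z-y|\le2H\varepsilon$. Therefore
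\begin{equation}\label{eq:second}
  |c-\ip{p_t,Y_t}|\le3H\varepsilon.
\end{equation}

Finally, apply~\eqref{eq:shift} with $g=p_t$. By~\eqref{eq:first},
\eqref{eq:second} and $\norm{\Qhat_t}_{\max}\le H$,
\[
  |\ip{q_t,\Qhat_t-Y_t}|
  \le5H\varepsilon+(1+\sqrt d)\,H\sqrt{SA}\,\norm{p_t-q_t}_{\op}.
\]
Summing over $t$ and using~\eqref{eq:telescope} proves~\eqref{eq:main}. \qed

\end{document}
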